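\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ka}{\kappa_{\mathrm{all}}}
\newcommand{\km}{\kappa_{\mathrm{mix}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A Note on the Price of Betting with a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26} showed that the shifted KT potential, originally designed by hand, is the wealth of a mixture with a horizon-dependent prior.
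In this note, we ask whether a prior can always replace a betting potential when the coins are vectors in a normed space.
We characterize, up to universal constants, the best wealth exponent that a prior can give for each norm.
It follows that priors give dimension-free bounds only for norms equivalent to a Euclidean one.
For $d\times d$ matrices in Schatten $p$-norm, $p\geq2$, the constant of the best prior is $\Theta(d^{(p-2)/(2p-2)})$, while other strategies achieve $\mathcal{O}(\min\{p,\ln d\})$.
In general, the constant of the best prior is at most of the order of the geometric mean of the optimal constant and the dimension, and this is tight.
\end{abstract}

\section{Background}
A coin-betting algorithm starts with wealth $1$ and, in each round $t=1,\dots,T$, bets a signed fraction of its wealth on a coin $c_t\in[-1,1]$. Lower bounds on its final wealth $W_T$, in the form of potentials, translate into parameter-free regret bounds~\citep{OrabonaP16}.

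One way to obtain a potential is to spread the initial wealth over the constant betting fractions according to a prior. \citet{Orabona26} shows that the shifted Krichevsky--Trofimov (KT) potential arises in this way. He then puts a truncated Gaussian prior of width about $1/\sqrt T$ in the Squint potential~\citep{KoolenVE15}, and obtains
\begin{equation}
\label{eq:scalar}
W_T\geq \frac12\exp\left(\frac{(\sum_{t=1}^T c_t)^2}{8T}\right).
\end{equation}
The factor in front does not depend on $T$, and this is what removes the $\ln\ln T$ term from the regret.

Potentials are also used with vector coins~\citep{OrabonaP16,CutkoskyO18}. Fix a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$. In round $t$, the algorithm chooses $\beta_t$ with $\|\beta_t\|_*\leq1$. It then sees a \emph{coin}, that is, a vector $c_t$ with $\|c_t\|\leq 1$, and its wealth is multiplied by $1+\ip{\beta_t}{c_t}$. With $S_t=\sum_{i=1}^t c_i$, the analogue of \eqref{eq:scalar} is
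\begin{equation}
\label{eq:goal}
W_T\geq \frac12\exp\left(\frac{\|S_T\|^2}{\kappa T}\right) \quad \text{for all coins } c_1,\dots,c_T~.
\end{equation}
The corresponding regret in online linear optimization scales as $\sqrt{\kappa T}$, up to the usual logarithm, so we want $\kappa$ to be small. The \emph{mixture} with a prior $F$ on the dual unit ball has wealth
\[
W_T=\int \prod_{t=1}^T (1+\ip{\beta}{c_t})\,\dd F(\beta)~.
\]
If $F$ is supported on $\|\beta\|_*\leq 1/2$, this wealth is at least the Squint potential
\begin{equation}
\label{eq:squint}
\int \exp\left(\ip{\beta}{S_T}-\sum_{t=1}^T\ip{\beta}{c_t}^2\right)\dd F(\beta)~.
\end{equation}

The shifted KT potential did not look like a mixture, and yet it was one. So, it is natural to ask if this always happens: whenever some strategy guarantees \eqref{eq:goal}, is there a prior, possibly depending on $T$, that guarantees it with a comparable $\kappa$? If not, how much do we lose by insisting on a prior?

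\section{Main Result}
Let $\ka(T)$ be the infimum of the $\kappa>0$ for which some strategy guarantees \eqref{eq:goal}, and let $\km(T)$ be the same infimum over mixtures. Denote by $\ka$ and $\km$ their upper limits as $T\to\infty$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants, and $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices).

It turns out that $\km$ measures the information needed to describe a dual vector without bias.

\begin{definition}
A distribution $P$ on $\R^n$ is an \emph{$(A,B)$-code} if, for every $u$ with $\|u\|_*\leq1$, there is a distribution $Q_u$ such that $Z\sim Q_u$ satisfies
\[
\E Z=u, \qquad \KL(Q_u;P)\leq A, \qquad \Var\ip{Z}{x}\leq B\|x\|^2 \quad \forall x\in\R^n~.
\]
The \emph{information} of the norm is $\I=1+\inf\{A: \text{an $(A,1)$-code exists}\}$.
\end{definition}

\begin{theorem}
\label{thm:char}
For every norm, $\km\asymp\I$. More precisely, $\km(T)\geq \min\{\I,T\}/200$ for every $T$. Conversely, for every $T\geq160n^2$, there is a prior on $\|\beta\|_*\leq1/2$ whose Squint potential \eqref{eq:squint} satisfies \eqref{eq:goal} with $\kappa\lesssim\I$.
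\end{theorem}

Let $D$ be the Banach--Mazur distance from Euclidean space, that is, the smallest number such that, after a linear change of coordinates, $|x|\leq\|x\|\leq D|x|$ for all $x$.

\begin{theorem}
\label{thm:general}
For every norm on $\R^n$,
\begin{equation}
\label{eq:general}
\max\{\ka,\ln D\}\lesssim \km\lesssim\min\left\{D^2,\sqrt{n\,\ka}\right\}.
\end{equation}
Moreover, for every $n$ and every $k\in[1+\ln n,n]$, there is a norm on $\R^n$ with $\ka\asymp k$ and $\km\asymp\sqrt{nk}$.
\end{theorem}

In particular, $\km$ is bounded on a family of norms if and only if $D$ is. Finally, we compute the price for the usual norms. Recall that the Schatten $p$-norm is the $\ell_p$ norm of the singular values.

\begin{theorem}
\label{thm:examples}
Let $d\geq2$ and $2\leq p\leq\infty$.
\begin{enumerate}
\item[(a)] For the $\ell_p$ norm on $\R^d$ and the Schatten $p$-norm on $\R^{d\times d}$, $\ka(T)\lesssim\min\{p,\ln d\}$ for every $T$.
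\item[(b)] For the $\ell_p$ norm, $(1-2/p)\ln d\lesssim\km\lesssim\ln d$. For every norm on $\R^d$ that is invariant under sign changes of the coordinates, $\km\lesssim\ka\ln d$.
\item[(c)] For the Schatten $p$-norm, $\km\asymp d^{\frac{p-2}{2p-2}}$, where the exponent is $1/2$ for $p=\infty$.
\end{enumerate}
\end{theorem}

For example, with $p=4$ the optimal constant is dimension-free, but the best prior pays $\ln d$ on vectors and $d^{1/3}$ on matrices. With the operator norm, $\ln d$ becomes $\sqrt d$. Note that the lower bounds are on the exact wealth of the mixture, so a better analysis cannot avoid them. They concern priors over constant bets, and do not restrict mixtures of adaptive strategies.

\subsection{Tools}
All the quantities above are invariant under linear changes of coordinates. We will use the following known results.
\begin{itemize}
\item \emph{John's theorem}~\citep[see][]{Tomczak89}. In suitable coordinates, $|x|\leq\|x\|$ and $\|x\|_*\leq|x|$ for all $x$, and there is a symmetric random coin with $\E cc^\top=I/n$.
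\item \emph{Sudakov's inequality}~\citep[see][]{LedouxT91}. If $g$ is standard Gaussian, the dual unit ball is covered by at most $\exp(C(\E\|g\|)^2/\epsilon^2)$ Euclidean balls of radius $\epsilon$, where $C$ is universal.
\item \emph{Smoothness}~\citep{BallCL94,KakadeST12}. For the $\ell_r$ and Schatten $r$-norms with $2\leq r<\infty$,
\begin{equation}
\label{eq:smooth}
\|x+y\|_r^2\leq\|x\|_r^2+\ip{\nabla\|x\|_r^2}{y}+(r-1)\|y\|_r^2~.
\end{equation}
\item \emph{Minimax regret}~\citep{RakhlinST15}. If $\E\|S_T\|\leq R$ for every martingale difference sequence of coins, then there is a rule that chooses $u_t$ in the dual unit ball from $c_1,\dots,c_{t-1}$ and guarantees $\sum_{t=1}^T\ip{u_t}{c_t}\geq\|S_T\|-2R$ on every sequence of coins.
\end{itemize}

We also need three elementary facts. First, by data processing, every event $E$ satisfies
\begin{equation}
\label{eq:change}
Q(E)\ln\frac{1}{P(E)}\leq\KL(Q;P)+\ln2~.
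\end{equation}
Second, let $Z\sim Q_u$ in an $(A,1)$-code. Then $\E\ip{Z}{x}^2\leq2\|x\|^2$ for all $x$. Averaging this inequality over a random coin, and using Cantelli's inequality, we get, respectively,
\begin{align}
\E|Z|^2&\leq 2/\rho^2 &&\text{if some random coin has } \E cc^\top=\rho^2I, \label{eq:length}\\
\Pr\{\ip{Z}{x}\geq\|x\|/2\}&\geq1/5 &&\text{if } \ip{u}{x}=\|x\|~. \label{eq:cantelli}
\end{align}
Third, on i.i.d.\ symmetric coins every strategy has $\E W_T=1$. So, \eqref{eq:goal} and Jensen's inequality give $\E\|S_T\|^2\leq\kappa T$. Taking random signs times a fixed unit vector shows that $\kappa\geq1$. Moreover, by the central limit theorem and Fatou's lemma,
\begin{equation}
\label{eq:clt}
\E\|G\|^2\leq\ka \quad\text{if $G\sim\mathcal N(0,\E cc^\top)$ for some symmetric random coin $c$}~.
\end{equation}

\begin{lemma}
\label{lem:average}
If an $(A,B)$-code exists with $B>0$, then $\I\leq1+A\lceil B\rceil$.
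\end{lemma}
\begin{proof}
Replace $P$ and each $Q_u$ with the law of the average of $\lceil B\rceil$ independent samples, and use data processing.
\end{proof}

\begin{lemma}
\label{lem:reserve}
Let $a>0$ and $K\geq0$. If $W\geq\exp(\|S_T\|^2/(aT)-K)$, then $\frac34+\frac14W$ satisfies \eqref{eq:goal} with $\kappa=3a(K+2)$.
\end{lemma}
\begin{proof}
Let $y=\|S_T\|^2/(\kappa T)$. If $y\leq1/3$, then $e^y/2\leq3/4$. Otherwise, $\ln W\geq 3(K+2)y-K\geq y+5/3$, so $W/4\geq e^y/2$.
\end{proof}

The wealth $\frac34+\frac14W$ is obtained by setting aside three quarters of the initial money. For a mixture or a Squint potential, this adds an atom at $0$ to the prior. Hence, the factor $\frac12$ in \eqref{eq:goal} is not special: replacing it with $e^{-K}$ weakens our lower bounds by a factor of at most $3(K+2)$.

\begin{lemma}
\label{lem:strategy}
Let $k\geq1$. If $\E\|S_T\|\leq\sqrt{kT}$ for every martingale difference sequence of coins, then $\ka(T)\lesssim k$.
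\end{lemma}
\begin{proof}
We use the reduction of \citet{CutkoskyO18}. Take $u_t$ from the minimax regret rule, and bet $\alpha_tu_t$, where $\alpha_t$ is the bet of the strategy in \eqref{eq:scalar} run on the scalar coins $\ip{u_t}{c_t}$. Then,
\[
\ln W_T\geq\frac{(\|S_T\|-2\sqrt{kT})_+^2}{8T}-\ln2\geq\frac{\|S_T\|^2}{16T}-\frac k2-\ln2,
\]
and Lemma~\ref{lem:reserve} applies.
\end{proof}

\begin{lemma}
\label{lem:spread}
Suppose that a random coin has $\E cc^\top=\rho^2I$, with $\rho>0$. Let $X$ be a finitely supported random vector with $\|X\|=1$, such that $\Pr\{\ip{\theta}{X}\geq\rho/9\}\leq\delta$ whenever $|\theta|=1$. Then, $\I\geq\frac1{10}\ln\frac1\delta$.
\end{lemma}
\begin{proof}
Take an $(A,1)$-code $P$. Given $X$, draw $Z\sim Q_u$, where $\|u\|_*=\ip{u}{X}=1$. The KL divergence of the law of $(X,Z)$ from the product of the law of $X$ and $P$ is at most $A$. By \eqref{eq:cantelli}, \eqref{eq:length}, and Markov's inequality, the event $\{\ip{Z}{X}\geq1/2,\ |Z|^2\leq20/\rho^2\}$ has probability at least $\frac15-\frac1{10}$. It implies $\ip{Z/|Z|}{X}\geq\rho/9$, so it has probability at most $\delta$ under the product law. Now, use \eqref{eq:change}.
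\end{proof}

\subsection{From a Prior to a Code}
Here, we prove the lower bound in Theorem~\ref{thm:char}. The idea is to choose coins that steer the posterior until it becomes a description of $u$.

Suppose that the prior $F$ guarantees \eqref{eq:goal}. If $T<64\kappa$ there is nothing to prove, so assume $T\geq64\kappa\geq64$. Fix $u$ with $\|u\|_*\leq1$ and set $\lambda=1/\sqrt{\kappa T}$. For a sequence of at most $T$ coins, with sum $S$ and mixture wealth $W$, define
\[
\Psi=\ln W-\lambda\ip{u}{S}~.
\]
The empty sequence has $\Psi=0$. Padding a sequence with zero coins and using \eqref{eq:goal}, we always have
\begin{equation}
\label{eq:psi}
\Psi\geq\lambda^2\|S\|^2-\lambda\|S\|-\ln2\geq-1~.
\end{equation}
Let $Q$ be the posterior, $\dd Q=W^{-1}\prod_t(1+\ip{\beta}{c_t})\,\dd F$, and let $\mu$ be its mean. We consider two moves. Appending one coin $c$ changes $\Psi$ by
\[
\ln(1+\ip{\mu}{c})-\lambda\ip{u}{c}\leq\ip{\mu-\lambda u}{c},
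\]
while appending the two coins $c,-c$ changes it by
\[
\ln\left(1-\E_Q\ip{\beta}{c}^2\right)\leq-\E_Q\ip{\beta}{c}^2~.
\]

Start from the empty sequence and, as long as some move decreases $\Psi$ by more than $4/T$, make it. After $\lceil T/4\rceil$ moves we would have at most $T$ coins and $\Psi<-1$, contradicting \eqref{eq:psi}. So, the procedure stops with fewer than $T/2$ coins. At that point,
\[
\|\mu-\lambda u\|_*\leq\frac4T \qquad\text{and}\qquad \E_Q\ip{\beta}{c}^2\leq\frac4T \quad\text{for every coin } c~.
\]
Moreover, using $\|S\|\leq T/2$ and \eqref{eq:psi},
\[
\KL(Q;F)=\E_Q\sum_t\ln(1+\ip{\beta}{c_t})-\ln W\leq\ip{\mu}{S}-\ln W=\ip{\mu-\lambda u}{S}-\Psi\leq3~.
\]

It remains to remove the bias. Let $P$ be the law of $4\beta/\lambda$ under $F$. Let $\mathcal K$ be the set of the means of all the distributions $Q'$ with $\KL(Q';P)\leq3$ and $\E_{Q'}\ip{Z}{x}^2\leq64\kappa\|x\|^2$ for all $x$. Both constraints are convex, so $\mathcal K$ is convex. The law of $4\beta/\lambda$ under $Q$ satisfies them, and its mean is within $16\sqrt{\kappa/T}\leq2$ of $4u$ in the dual norm. Since $u$ was arbitrary,
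\[
\sup_{v\in\mathcal K}\ \ip{v}{x}\geq2\|x\|,\quad\forall x\in\R^n~.
\]
Therefore, no hyperplane separates a point of the dual unit ball from $\mathcal K$, even weakly, so $\mathcal K$ contains this ball. Hence, $P$ is a $(3,64\kappa)$-code, and Lemma~\ref{lem:average} gives $\I\leq1+3\lceil64\kappa\rceil\leq200\kappa$.

\subsection{From a Code to a Prior}
We now prove the upper bound in Theorem~\ref{thm:char}. As in \eqref{eq:scalar}, the prior will live at the scale $1/\sqrt T$.

Let $P$ be an $(A,1)$-code. Let $P_0$ be uniform on a $\frac12$-net of the dual unit ball with respect to $\|\cdot\|_*$, made of at most $5^n$ points of the ball. Draw $Z\sim\frac12(P+P_0)$ and, independently, an integer $J\geq0$ with $\Pr\{J=j\}=2^{-j-1}$. The prior is the law of $\beta=JZ/\sqrt T$, where we replace $\beta$ with $0$ if $\|\beta\|_*>1/2$.

Fix the coins, and let $s=\|S_T\|/\sqrt T$ and $j=\lfloor s/160\rfloor$. Choose $u$ in the dual unit ball with $\ip{u}{S_T}=\|S_T\|$, and define
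\[
E=\left\{z:\ \ip{z}{S_T}\geq\frac{\|S_T\|}2,\quad\sum_{t=1}^T\ip{z}{c_t}^2\leq40T,\quad j\|z\|_*\leq\frac{\sqrt T}2\right\}.
\]
If $J=j$ and $Z\in E$, then $\beta$ is not replaced, and the exponent in \eqref{eq:squint} is at least $js/2-40j^2\geq40j^2$. We lower bound the mass of $E$ in two cases.

If $j^2\geq n$, the point of the net closest to $u$ is in $E$, because $j\leq\sqrt T/160$. So, $P_0(E)\geq5^{-n}\geq e^{-2j^2}$.

If $j^2<n$, consider $Z\sim Q_u$. The first condition in $E$ holds with probability at least $1/5$, by \eqref{eq:cantelli}. The second one fails with probability at most $1/20$, by Markov's inequality. John's theorem and \eqref{eq:length} give $\E\|Z\|_*^2\leq2n$, so the third one fails with probability at most $8n^2/T\leq1/20$. Hence, $Q_u(E)\geq1/10$, and \eqref{eq:change} gives $P(E)\geq e^{-10(A+1)}$.

In both cases, the logarithm of \eqref{eq:squint} is at least
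\[
38j^2-(j+2)\ln2-10(A+1)\geq37j^2-10A-12\geq\frac{s^2}{1400}-10A-49,
\]
where we used $j^2\geq s^2/(2\cdot160^2)-1$. Lemma~\ref{lem:reserve} gives $\kappa\lesssim A+1$, and this completes the proof of Theorem~\ref{thm:char}.

\subsection{Bounds for Every Norm}
Next, we prove \eqref{eq:general}. The inequality $\ka\leq\km$ is immediate, and for the others it is enough to bound $\I$.

\paragraph{The bound $D^2$.}
Use coordinates in which $|x|\leq\|x\|\leq D|x|$, so that $|u|\leq D\|u\|_*$. Then, $P=\mathcal N(0,I)$ is a $(D^2/2,1)$-code, with $Q_u=\mathcal N(u,I)$.

\paragraph{The bound $\sqrt{n\ka}$.}
Use John's coordinates, and let $w=\E\|g\|$ for a standard Gaussian $g$. By \eqref{eq:clt}, $w\leq\sqrt{n\ka}$. By Sudakov's inequality, the dual unit ball is covered by at most $e^{Cw}$ Euclidean balls of radius $\sqrt w$. Let $P$ be the uniform mixture of $\mathcal N(v,I)$ over their centers $v$, and let $Q_u=\mathcal N(u,I)$. This is a $(Cw+w/2,1)$-code.

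\paragraph{The bound $\ln D$.}
Take an $(A,1)$-code $P$ and let $L=8(A+1)$. Given $x$ with $\|x\|=1$, choose $u$ with $\|u\|_*=\ip{u}{x}=1$. Let $f=\dd Q_u/\dd P$ and $h_x=f\,\mathbf 1\{f\leq e^L\}$. Since $f\ln f\geq-1$, we have $\E_{Q_u}(\ln f)_+\leq A+1$, so $Q_u\{f>e^L\}\leq1/8$. By the Cauchy--Schwarz inequality,
\[
\int\ip{z}{x}h_x(z)\,\dd P(z)\geq1-\sqrt{2/8}=\frac12~.
\]
Let $\mathcal M$ be the compact convex set of the positive semidefinite matrices $M$ with $x^\top Mx\leq2\|x\|^2$ for all $x$. Take finitely many $x_i$ with $\|x_i\|=1$, and probability weights $w_i$. Let $\bar h=\sum_iw_ih_{x_i}$ and $M=\int zz^\top\bar h\,\dd P$. Since $\bar h\,\dd P$ is dominated by a mixture of the $Q_u$, we have $M\in\mathcal M$. Using Cauchy--Schwarz again,
\[
\frac14\leq\left(\sum_iw_i\int_{\bar h>0}\frac{h_{x_i}^2}{\bar h}\,\dd P\right)\left(\sum_iw_i\int\ip{z}{x_i}^2\,\bar h\,\dd P\right)\leq e^L\sum_iw_i\,x_i^\top Mx_i~.
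\]
Now, apply the minimax theorem to the inner product between $\mathcal M$ and the convex hull of $\{xx^\top:\|x\|=1\}$. We get a single $M$ such that $\frac14e^{-L}\|x\|^2\leq x^\top Mx\leq2\|x\|^2$ for all $x$. Hence, $D^2\leq8e^{8(A+1)}$, so $\ln D\lesssim\I$.

\subsection{The Worst Norm}
To finish the proof of Theorem~\ref{thm:general}, we construct a norm with $\ka\lesssim k$ and $\I\gtrsim\sqrt{nk}$. The reverse inequalities then follow from \eqref{eq:general}. The norm will involve exponentially many directions, which makes a code expensive. However, only a few of them are well correlated with any given vector, and an adaptive strategy can exploit this.

Let $m=\sqrt{nk}\in[1,n]$, $\rho=\sqrt{m/n}$, and $N=\lceil ne^m\rceil$. We claim that there are $v_1,\dots,v_N\in\{\pm1/\sqrt n\}^n$ such that
\begin{equation}
\label{eq:count}
\#\{a:\ip{v_a}{\theta}\geq y\}\leq\max\left\{n,\,5Ne^{-ny^2/8}\right\}\quad\text{whenever } |\theta|=1 \text{ and } y>0~.
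\end{equation}
Draw the $v_a$ independently and uniformly. For a set $H$ of $j\geq1$ indices, let $V_H=\sum_{a\in H}v_a$. The coordinates of $\sqrt{n/j}\,V_H$ are independent and $1$-sub-Gaussian, so $\E\exp(n|V_H|^2/(4j))\leq2^{n/2}$. Hence, the inequality
\[
\frac{n|V_H|^2}{4j}\leq n+2j\ln\frac{eN}{j}
\]
fails with probability at most $(eN/j)^{-2j}$. There are at most $(eN/j)^j$ sets of size $j$, and $\sum_{j\geq1}e^{-j}<1$, so some choice of the $v_a$ satisfies it for all $H$. Take $H$ to be the set in \eqref{eq:count}, so that $|V_H|\geq jy$. If $j\geq n$, we obtain $ny^2\leq12+8\ln(N/j)$, and this proves the claim.

Define
\[
\|x\|=\max\left\{\frac{|x|}{\sqrt m},\ \max_{a\leq N}|\ip{v_a}{x}|\right\}.
\]

\paragraph{Every prior is bad.}
The vectors $\pm\sqrt m\,e_i$ have norm $1$, and a uniformly random one has $\E cc^\top=\rho^2I$. Also, $\|v_a\|=1$. By \eqref{eq:count}, Lemma~\ref{lem:spread} applies to $X=v_a$, with $a$ uniform and $\delta=5e^{-m/648}$. Together with $\I\geq1$, this gives $\I\gtrsim m$.

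\paragraph{Some strategy is good.}
Let $c_1,\dots,c_T$ be a martingale difference sequence of coins. Set $v_{N+a}=-v_a$ and $r=2\ln(4n)$, and define
\[
\Phi(x,b)=\left(\sum_{a=1}^{2N}(\ip{v_a}{x}-b)_+^r\right)^{2/r},\qquad b_t=6\rho\left(\sqrt m+\max_{0\leq i<t}|S_i|\right).
\]
By \eqref{eq:count} with $y=6\rho$, for each $x$ at most $2n$ indices $a\leq2N$ have $\ip{v_a}{x}>6\rho|x|$. The thresholds $b_t$ are predictable and nondecreasing. Since $|c_t|\leq\sqrt m$, they satisfy $b_t\geq6\rho\max\{|S_{t-1}|,|S_t|\}$.

Fix $t$, and let $\xi_a=\ip{v_a}{S_{t-1}}-b_t$ and $\eta_a=\ip{v_a}{c_t}\in[-1,1]$. The set $H$ of the indices with $\xi_a>0$ or $\xi_a+\eta_a>0$ has at most $4n$ elements. Let $\eta_H$ be $\eta$ with the coordinates outside $H$ set to zero. Each coordinate of $(\xi+\eta)_+$ is at most the absolute value of the same coordinate of $\xi_++\eta_H$. So, by \eqref{eq:smooth},
\[
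\Phi(S_t,b_t)\leq\|\xi_++\eta_H\|_r^2\leq\Phi(S_{t-1},b_t)+\ip{\gamma}{\eta_H}+(r-1)(4n)^{2/r},
\]
where $\gamma$ is the gradient of $\|\cdot\|_r^2$ at $\xi_+$. The vector $\gamma$ is predictable and vanishes outside $H$, so $\ip{\gamma}{\eta_H}=\ip{\gamma}{\eta}$ has conditional mean zero. Also, $(4n)^{2/r}=e$ and $\Phi$ is nonincreasing in $b$. Summing over $t$, we get $\E\Phi(S_T,b_T)\leq erT$.

Finally, $\E|S_T|^2\leq mT$, so Doob's inequality gives $\E b_T\leq18\rho\sqrt{mT}=18\sqrt{kT}$. Hence,
\[
\E\|S_T\|\leq\E\left[\frac{|S_T|}{\sqrt m}+b_T+\sqrt{\Phi(S_T,b_T)}\right]\leq\left(1+18\sqrt k+\sqrt{er}\right)\sqrt T\lesssim\sqrt{kT},
\]
because $k\geq1+\ln n$. Lemma~\ref{lem:strategy} gives $\ka\lesssim k$.

\subsection{Vectors and Matrices}
We conclude with the proof of Theorem~\ref{thm:examples}. Let $q\in[1,2]$ be the conjugate exponent of $p$, and let $\Delta=d^{1/2-1/p}$.

\paragraph{Part (a).}
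For $p<\infty$, \eqref{eq:smooth} gives $\E\|S_T\|_p^2\leq pT$ for every martingale difference sequence of coins. If $p>r=2+\ln d$, we have $\|x\|_p\leq\|x\|_r\leq e\|x\|_p$, so we also get $\E\|S_T\|_p^2\leq e^2rT$. Now, use Lemma~\ref{lem:strategy}.

\paragraph{Part (b).}
The $\ell_p$ norm has $D=\Delta$~\citep[see][]{Tomczak89}, so the lower bound follows from \eqref{eq:general}.

For the upper bounds, take a sign-invariant norm and rescale the coordinates so that $\|e_i\|=1$. Fix $u$ with $\|u\|_*\leq1$. Then, $|u_i|\leq1$, and every coin has $|c_i|\leq1$ and $\sum_i|u_ic_i|\leq1$. Suppose that we have weights such that
\begin{equation}
\label{eq:weights}
w_i\geq\frac1{2d},\qquad\sum_iw_i\leq1,\qquad\sum_i\frac{u_i^2c_i^2}{w_i}\leq B\quad\text{for every coin }c~.
\end{equation}
For each $i$ with $u_i\neq0$, let $h_i=\lceil|u_i|/w_i\rceil\leq2d$, and let $Z=\operatorname{sign}(u_i)h_ie_i$ with probability $|u_i|/h_i\leq w_i$. With the remaining probability, let $Z=0$. Then, $\E Z=u$ and $\E\ip{Z}{c}^2=\sum_i|u_i|h_ic_i^2\leq B+1$. Moreover, $Z$ takes values in a set of $4d^2+1$ points that does not depend on $u$. So, if \eqref{eq:weights} can be satisfied for every $u$, the uniform distribution on this set is a $(\ln(4d^2+1),B+1)$-code, and $\I\lesssim(B+1)\ln d$.

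For the $\ell_p$ norm, take $w_i=\frac12(|u_i|^q+1/d)$. H\"older's inequality gives $\sum_i|u_i|^{2-q}c_i^2\leq1$, so $B=2$ works.

For a general sign-invariant norm, take any symmetric random coin and $G$ as in \eqref{eq:clt}, and let $a_i=|u_i|(\E c_i^2)^{1/2}$. Then,
\[
\sum_ia_i=\sqrt{\pi/2}\ \E\sum_i|u_iG_i|\leq\sqrt{\pi/2}\ \E\|G\|\leq\sqrt{2\ka}~.
\]
The weights $w_i=\frac12(a_i/\sum_ja_j+1/d)$, with $0/0=0$, give $\sum_iu_i^2\,\E c_i^2/w_i\leq2(\sum_ia_i)^2\leq4\ka$. The left-hand side is convex in $w$ and linear in $(\E c_i^2)_i$, and both range over compact convex sets. By the minimax theorem, \eqref{eq:weights} can be satisfied with $B=4\ka$.

\paragraph{Part (c), upper bound.}
Note that $\Delta^q=d^{(p-2)/(2p-2)}$. Let $P$ be the law of $gh^\top/\Delta$, where $g,h\in\R^d$ are independent standard Gaussians. Both $P$ and the norm are invariant under left and right multiplication by orthogonal matrices. So, it is enough to consider $u=\operatorname{diag}(\sigma)$, with $\sigma_i\geq0$ and $\sum_i\sigma_i^q\leq1$. Take a third independent standard Gaussian vector $\gamma$, set
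\[
\tilde g_i=g_i+\sqrt{\Delta\sigma_i}\,\gamma_i,\qquad\tilde h_i=h_i+\sqrt{\Delta\sigma_i}\,\gamma_i,
\]
and let $Q_u$ be the law of $Z=\tilde g\tilde h^\top/\Delta$. Then, $\E Z=u$. The pairs $(\tilde g_i,\tilde h_i)$ are independent, and their covariances have eigenvalues $1$ and $1+2\Delta\sigma_i$. By data processing,
\[
\KL(Q_u;P)\leq\frac12\sum_i\big(2\Delta\sigma_i-\ln(1+2\Delta\sigma_i)\big)\leq\sum_i\min\{\Delta\sigma_i,\Delta^2\sigma_i^2\}\leq\Delta^q~.
\]
For a coin $c$, expanding $\tilde g^\top c\tilde h$ gives four uncorrelated terms, and
\[
\Var(\tilde g^\top c\tilde h)\leq\sum_{i,j}c_{ij}^2\left(1+\Delta\sigma_i+\Delta\sigma_j+2\Delta^2\sigma_i\sigma_j\right)\leq5\Delta^2~.
\]
In the last step, we used $|c|\leq\Delta$, $\sigma_j\leq1$, and $\sum_{i,j}\sigma_ic_{ij}^2=\ip{u}{cc^\top}\leq\|cc^\top\|_p\leq1$, together with the same bound for $c^\top$. So, $P$ is a $(\Delta^q,5)$-code, and $\I\lesssim\Delta^q$.

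\paragraph{Part (c), lower bound.}
Let $c$ be $d^{-1/p}$ times a uniformly random signed permutation matrix. It is a coin, and as a vector in $\R^{d^2}$ it has second moment matrix $\rho^2I$, with $\rho=\Delta/d$. Let $k=\lfloor(\Delta/36)^q\rfloor$. It is enough to show that $\I\gtrsim k+1$, and we can assume $k\geq1$.

Let $Y=\sum_{j=1}^k\xi_j\zeta_j^\top$, where all the $\xi_j,\zeta_j$ are independent and uniform in $\{\pm1\}^d$. Each entry of $Y$ is a sum of $k$ independent signs, so $\E|Y|^2=d^2k$ and $\E|Y|^4\leq3d^4k^2$. By the Paley--Zygmund inequality, the event $|Y|^2\geq d^2k/4$ has probability at least $1/6$. Since $Y$ has rank at most $k$, on this event $\|Y\|_p\geq k^{1/p-1/2}|Y|\geq dk^{1/p}/2$. Let $X$ be $Y/\|Y\|_p$ conditioned on this event.

Fix a matrix $\theta$ with $|\theta|=1$ and singular values $s_i$. Using $\cosh y\leq e^{y^2/2}$ to replace first $\xi_1$ and then $\zeta_1$ with Gaussians, we have
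\[
\E e^{\xi_1^\top\theta\zeta_1/2}\leq\E e^{g^\top\theta h/2}=\prod_i(1-s_i^2/4)^{-1/2}\leq\sqrt{4/3}~.
\]
By the choice of $k$, $\ip{\theta}{X}\geq\rho/9$ implies $\ip{\theta}{Y}\geq\Delta k^{1/p}/18\geq2k$. Hence,
\[
\Pr\{\ip{\theta}{X}\geq\rho/9\}\leq6\,(4/3)^{k/2}e^{-k}\leq6e^{-k/2}~.
\]
Lemma~\ref{lem:spread} gives $10\I\geq k/2-\ln6$. Together with $\I\geq1$, this completes the proof.

\section{History Bits}
The question in this note comes from the reading of the shifted KT potential as a prior in \citet{Orabona26}. The same Beta prior appears in \citet{HoevenEK18}, who recover many online algorithms as exponential weights on suitable surrogate losses. Our lower bounds do not contradict such representations, because in a mixture the loss and the learning rate are fixed by the wealth. In contrast to mixtures, mirror descent is nearly optimal for every norm~\citep{SrebroST11}. Lemma~\ref{lem:strategy} and Theorem~\ref{thm:examples}(a) are routine consequences of the works cited above, and the Gaussian code for Euclidean norms is the usual PAC-Bayesian perturbation~\citep[see, e.g.,][]{CatoniG18}.

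The power of priors has also been studied for prediction with the logarithmic loss. \citet{BarronRW14} represent normalized maximum likelihood as a mixture, allowing signed weights. \citet{Ryabko16} constructs a class of processes against which every Bayesian predictor has linear regret, while another predictor has sublinear regret. Neither work considers how the price of a prior depends on a norm.

Our codes are close to one-way communication protocols for inner products, with the added requirement of an unbiased estimate that is linear in the receiver's vector. \citet{AndoniBF23} study the communication problem for general norms, and use coordinate sampling for $\ell_p$, as we do in Theorem~\ref{thm:examples}(b). For the operator norm, it is the vector-in-subspace problem, whose one-way complexity is $\Theta(\sqrt d)$ by \citet{Raz99} and \citet{GavinskyKKRW07}; see \citet{GossetS19}. So, at $p=\infty$ the order of $\I$ is the one that these results suggest. Our signed permutations play the role of the matchings of \citet{GavinskyKKRW07}, and our product of two noisy vectors resembles the estimator of \citet{GossetS19}. Lemma~\ref{lem:spread} is a Fano-type argument, and $\Phi$ is the polynomial potential~\citep{CesaBianchiL06} with a moving threshold. As far as we know, the equivalence between priors and codes, Theorem~\ref{thm:general}, and the Schatten exponent for $2<p<\infty$ are new.

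\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2023)]{AndoniBF23}
A.~Andoni, J.~B{\l}asiok, and A.~Filtser.
\newblock Communication complexity of inner product in symmetric normed spaces.
\newblock In \emph{Innovations in Theoretical Computer Science}, 2023. arXiv:2211.13473.

\bibitem[Ball et~al.(1994)]{BallCL94}
K.~Ball, E.~A. Carlen, and E.~H. Lieb.
\newblock Sharp uniform convexity and smoothness inequalities for trace norms.
\newblock \emph{Inventiones Mathematicae}, 115:463--482, 1994.

\bibitem[Barron et~al.(2014)]{BarronRW14}
A.~Barron, T.~Roos, and K.~Watanabe.
\newblock Bayesian properties of normalized maximum likelihood and its fast computation.
\newblock arXiv:1401.7116, 2014.

\bibitem[Catoni and Giulini(2018)]{CatoniG18}
O.~Catoni and I.~Giulini.
\newblock Dimension-free {PAC-Bayesian} bounds for the estimation of the mean of a random vector.
\newblock arXiv:1802.04308, 2018.

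\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesaBianchiL06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[Cutkosky and Orabona(2018)]{CutkoskyO18}
A.~Cutkosky and F.~Orabona.
\newblock Black-box reductions for parameter-free online learning in {B}anach spaces.
\newblock In \emph{Conference on Learning Theory}, 2018. arXiv:1802.06293.

\bibitem[Gavinsky et~al.(2007)]{GavinskyKKRW07}
D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf.
\newblock Exponential separations for one-way quantum communication complexity, with applications to cryptography.
\newblock In \emph{Symposium on Theory of Computing}, pages 516--525, 2007.

\bibitem[Gosset and Smolin(2019)]{GossetS19}
D.~Gosset and J.~Smolin.
\newblock A compressed classical description of quantum states.
\newblock In \emph{Theory of Quantum Computation, Communication and Cryptography}, 2019. arXiv:1801.05721.

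\bibitem[Kakade et~al.(2012)]{KakadeST12}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
\newblock Regularization techniques for learning with matrices.
\newblock \emph{Journal of Machine Learning Research}, 13:1865--1890, 2012.

\bibitem[Koolen and van Erven(2015)]{KoolenVE15}
W.~M. Koolen and T.~van Erven.
\newblock Second-order quantile methods for experts and combinatorial games.
\newblock In \emph{Conference on Learning Theory}, pages 1155--1175, 2015. arXiv:1502.08009.

\bibitem[Ledoux and Talagrand(1991)]{LedouxT91}
M.~Ledoux and M.~Talagrand.
\newblock \emph{Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem[Orabona(2026)]{Orabona26}
F.~Orabona.
\newblock A note on how to remove the $\ln\ln T$ term from the {S}quint bound.
\newblock arXiv:2604.26926, 2026.

\bibitem[Orabona and P\'al(2016)]{OrabonaP16}
F.~Orabona and D.~P\'al.
\newblock Coin betting and parameter-free online learning.
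\newblock In \emph{Advances in Neural Information Processing Systems 29}, pages 577--585, 2016. arXiv:1602.04128.

\bibitem[Rakhlin et~al.(2015)]{RakhlinST15}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
\newblock Online learning via sequential complexities.
\newblock \emph{Journal of Machine Learning Research}, 16:155--186, 2015.

\bibitem[Raz(1999)]{Raz99}
R.~Raz.
\newblock Exponential separation of quantum and classical communication complexity.
\newblock In \emph{Symposium on Theory of Computing}, pages 358--367, 1999.

\bibitem[Ryabko(2016)]{Ryabko16}
D.~Ryabko.
\newblock Things {B}ayes can't do.
\newblock arXiv:1610.08239, 2016.

\bibitem[Srebro et~al.(2011)]{SrebroST11}
N.~Srebro, K.~Sridharan, and A.~Tewari.
\newblock On the universality of online mirror descent.
\newblock In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Tomczak-Jaegermann(1989)]{Tomczak89}
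N.~Tomczak-Jaegermann.
\newblock \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}.
\newblock Longman, 1989.

\bibitem[van~der Hoeven et~al.(2018)]{HoevenEK18}
D.~van~der Hoeven, T.~van Erven, and W.~Kot{\l}owski.
\newblock The many faces of exponential weights in online learning.
\newblock In \emph{Conference on Learning Theory}, 2018. arXiv:1802.07543.

\end{thebibliography}

\end{document}
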